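\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Incentive Compatible Influence Maximization in Arbitrary Networks When Agents Can Hide Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Incentive Compatible Influence Maximization}
\institute{}
\maketitle

\begin{abstract}
Influence maximization asks for $k$ agents who together reach as much of a network as possible. When the agents report the network and wish to be selected, they may hide their edges to make their rivals look weaker. We study this problem without payments, for every $k$, on all directed graphs and under every triggering model. This includes independent cascade, linear threshold and the union of progeny. We propose the Interdiction Mechanism, which selects from the agents whose deletion does the most harm to a randomly perturbed rival. It is incentive compatible when agents can only hide or weaken their edges, and it obtains an $\Omega(1/\log^2 n)$ fraction of the optimal influence among $n$ agents. For $k=1$, a variant obtains $1/(e(1+\ln n))$. If every agent ignores all the agents she follows with probability at least a known $\eta>0$, a second mechanism obtains $\eta/121$ of the optimum for all $n$ and $k$, and it also resists added edges. Finally, no incentive compatible mechanism has a ratio above $3/4+O(1/\sqrt{k})$ on all networks. The two mechanisms for general $k$ use exact optimization and are not claimed to run in polynomial time.
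\end{abstract}

\section{Introduction}
A company that promotes a product through a social network rewards a few agents and relies on them to reach the others. Often it learns who follows whom only by asking the agents. An agent who admits to following someone lends her whole audience to a competitor for the reward, so she may prefer to stay silent. A selection mechanism is incentive compatible if such silence never raises her chance of being selected.

The closest studies measure an agent's influence by her progeny, the number of agents who follow her directly or indirectly. Babichenko et al.~\cite{BDT20} selected one agent in a forest with an approximation ratio of $1/\ln 16$, after earlier work on an influence measure based on random paths~\cite{BDT18}. Zhang et al.~\cite{ZZZ21} argued that in many applications agents can hide edges but cannot invent them. Under this restriction they obtained a ratio of $1/2$ in directed acyclic graphs (DAGs). Their mechanism is a lottery over the \emph{influential set}, which consists of the agents who become the best choice by hiding all their out-edges. Zhao et al.~\cite{ZZZ23} improved the ratio to $1/(1+\ln 2)$ and treated the sum of the progeny of two agents. They left the selection of more agents open, and for advertising they proposed maximizing the \emph{union} of the progeny.

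Three things separate these results from the influence maximization problem~\cite{KKT03} that motivates them. A campaign selects many agents, whose audiences overlap. Networks contain cycles. Influence passes along an edge only with some probability. The arguments in~\cite{ZZZ21,ZZZ23} rest on the influential set lying along one path in order of progeny, and this structure is lost in the general problem. Selecting a single agent guarantees at most a $1/k$ fraction of the optimum, and a uniform lottery guarantees only about $k/n$.

In this paper, we address all three at once. We show that, if agents can only hide or weaken edges, incentive compatibility costs at most a polylogarithmic factor on every network. If the diffusion has a constant amount of noise at every agent, it costs only a constant factor.

\subsection{Our Contributions}
Our main result (Theorems~\ref{thm:ic} and~\ref{thm:main}) is an incentive compatible mechanism with ratio $\Omega(1/\log^2 n)$ for every $k$, every directed graph and every triggering model, where agents can only hide or weaken edges. The mechanism imagines a rival who wants to run a campaign, and finds the set of agents whose deletion leaves the rival worst off. An agent who hides edges makes the sets that exclude her look better and leaves the sets that include her unchanged, so hiding never helps. The difficulty is efficiency, because deleting an influential agent does no harm if she has a substitute. We overcome it by giving the rival random priorities and a concave objective. For $k=1$, a simpler rival gives the ratio $1/(e(1+\ln n))$ (Theorem~\ref{thm:one}).

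Our second result (Theorem~\ref{thm:eta}) removes the dependence on $n$ under an additional assumption: every agent ignores all the agents she follows with probability at least a known $\eta>0$. We show that a randomly perturbed influential set then has expected size $O(k/\eta)$ and contains a set with at least $1/e$ of the optimal influence. This gives a ratio of $\eta/121$, and no agent's selection probability depends on her own report. The assumption excludes deterministic progeny, for which the first result applies.

Finally, we show that a constant loss is unavoidable even for large $k$ and even in forests (Theorem~\ref{thm:ub}). All our results concern what incentives permit. We do not give polynomial-time implementations, and we have not optimized the constants.

\subsection{Other Related Work}
\subsubsection{Without the constraint of incentive compatibility.}
Kempe et al.~\cite{KKT03} introduced the triggering model and showed that the greedy algorithm has a ratio arbitrarily close to $1-1/e$. The problem remains APX-hard on DAGs~\cite{LT26}. Deleting part of a network to harm an optimizing opponent is known as interdiction~\cite{Wood93}. Two of our tools also come from outside mechanism design. We count the agents who must be deleted in the manner of the sampling lemma for linear programs~\cite{Clarkson95,GW01}. Our bound on the effect of single agents on a cascade is in the spirit of the decision tree inequalities of O'Donnell and Servedio~\cite{OS07} and of Schramm and Steif~\cite{SS10}.

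\subsubsection{With the constraint of incentive compatibility.}
Mohite and Narahari~\cite{MN11} elicited influence probabilities with payments. Without payments, most work measures influence by in-degree~\cite{AFPT11,CKM24,FK15}. There one can split the agents at random into voters and candidates, and the ratio tends to $1$ as $k$ grows~\cite{AFPT11}. Such a split destroys long paths, so it does not suit our objective.

The incentive argument for our first mechanism is the one by which the minimax (pairwise opposition) voting rule satisfies the later-no-harm criterion; see~\cite{Woodall97} for the criterion. Our concave objective uses the Poisson rounding of Dughmi et al.~\cite{DRY11}. Our second mechanism combines the influential set of~\cite{ZZZ21} with an idea that Eden et al.~\cite{EFGMM23} used for auctions with interdependent values: test each agent with her own signal removed, and randomize so that few agents pass. They assume that the effects of the individual signals have a bounded sum. This fails for cascades, and we control a sum of squares instead.

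\section{The Model}
Let $N=\{1,\dots,n\}$ be the set of agents and let $1\le k<n$. The type $\theta_i$ of agent $i$ is a probability distribution over the subsets of $N\setminus\{i\}$. In a diffusion, each agent $i$ independently draws a set $T_i$ from $\theta_i$, and the edge $(i,j)$ is \emph{live} if $j\in T_i$. As in~\cite{ZZZ21}, edges point from the follower to the agent she follows. Let $R_v$ be the set of agents that can be reached from $v$ along live edges, including $v$. The \emph{influence} of a set $S\subseteq N$ is
\[
\sigma(S)=\sum_{v\in N}\Pr[R_v\cap S\neq\emptyset].
\]
We write $\sigma(i)$ for $\sigma(\{i\})$, and $\OPT=\max_{|S|=k}\sigma(S)$.

This is the triggering model~\cite{KKT03}. In the independent cascade model, each edge $(i,j)$ is live independently with probability $p_{ij}$. In the linear threshold model, agent $i$ has at most one live edge, which is $(i,j)$ with probability $w_{ij}$. If every $T_i$ is deterministic, then $\sigma(i)$ is the progeny of $i$ and $\sigma(S)$ is the size of the union of the progeny.

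An agent of type $\theta_i$ may report any $\theta_i'\preceq\theta_i$, which means that the two distributions can be coupled so that $T_i'\subseteq T_i$. This covers hiding any of her edges and understating any $p_{ij}$ or $w_{ij}$. We write $\emptyset$ for the report with no edges, and $\sigma_{-i}$ for the influence under the profile $(\theta_{-i},\emptyset)$.

\begin{definition}
A selection mechanism maps each report profile $\theta$ to a random set $S\subseteq N$ with $|S|\le k$. We denote the probability that $i\in S$ by $x_i(\theta)$.
\end{definition}

\begin{definition}[Incentive Compatible]
A selection mechanism is \textbf{incentive compatible (IC)} if $x_i(\theta_i,\theta_{-i})\ge x_i(\theta_i',\theta_{-i})$ for all $i$, all $\theta$ and all $\theta_i'\preceq\theta_i$. It is \textbf{impartial} if $x_i(\theta)$ does not depend on $\theta_i$.
\end{definition}

\begin{definition}
A selection mechanism has \textbf{approximation ratio} $r$ on a class of profiles if $\E[\sigma(S)]\ge r\cdot\OPT$ for every profile in the class.
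\end{definition}

For $D\subseteq N$, let $R_v^D$ be the set of agents that can be reached from $v$ along live paths that avoid $D$. It is empty if $v\in D$. We will use two observations.

\begin{observation}\label{ob:sigma}
If $i\in S$, then $\sigma(S)$ does not depend on $\theta_i$. For every $S$, we have $\sigma_{-i}(S)\le\sigma(S)$.
\end{observation}
\begin{proof}
A path to $S$ can be stopped at its first agent in $S$, and then it uses no out-edge of an agent in $S$. Removing edges creates no paths. \qed
\end{proof}

\begin{observation}\label{ob:delete}
For all $v\in N$ and $D\subseteq N$:
\begin{enumerate}
\item[(a)] $R_v^D$ does not depend on $T_i$ if $i\in D$, and it can only shrink when any $T_i$ shrinks;
\item[(b)] $R_v^D\subseteq R_v\setminus D$, and $R_v^D=R_v$ if $R_v\cap D=\emptyset$.
\end{enumerate}
\end{observation}
\begin{proof}
A path that avoids $D$ uses no out-edge of an agent in $D$, and removing edges creates no paths. If $R_v\cap D=\emptyset$, then every live path from $v$ avoids $D$. \qed
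\end{proof}

\section{Interdiction Mechanism}\label{sec:interdiction}
In this section, we make no assumption on the types. We first describe the rival. Each agent $j$ has a \emph{priority} $a_j\ge0$. A \emph{plan} is a vector $z\in[0,\infty)^n$ with $\sum_j z_j\le k$. The rival recruits each agent $j$ independently with probability $1-e^{-z_j}$. For each $v$, he earns the highest priority of a recruited agent in $R_v^D$, or zero if there is none. His expected earnings and his optimal value are
\begin{align*}
V(a,z,D)&=\sum_{v\in N}\E\int_0^\infty\Big(1-\exp\Big(-\sum_{j\in R_v^D:\,a_j>t}z_j\Big)\Big)\,dt,\\
\Psi(a,D)&=\max_{z}V(a,z,D).
\end{align*}
We omit $D$ when it is empty. Note that $\Psi$ is non-decreasing in each priority, non-increasing in $D$, and satisfies $\Psi(ca)=c\Psi(a)$ for $c>0$.

Priorities are drawn from the Fr\'echet distribution $\mathcal F_p$, for which $\Pr[u\le t]=\exp(-t^{-p})$. Since $1-e^{-y}$ is concave in $y$,
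\begin{equation}\label{eq:tail}
\Pr[u>ct]\ge c^{-p}\Pr[u>t]\qquad\text{for all }c\ge1,\ t>0.
\end{equation}

\begin{framed}
\noindent\textbf{Interdiction Mechanism}

\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Set $p=2\ln(24n)$ and $m=\min\{n,\lceil 288pk\rceil\}$. Draw priorities $u_1,\dots,u_n$ independently from $\mathcal F_p$.
\item Under the reported profile, find a set $D^*$ of $m$ agents that minimizes $\Psi(u,D)$. Break ties by a fixed order on sets.
\item Select a uniformly random subset of $D^*$ of size $k$.
\end{enumerate}
\end{framed}

An agent is judged by what remains without her. The following example shows the effect with a simpler rival.

\begin{example}
Consider the deterministic path $1\to2\to\cdots\to7$. Suppose that we delete one agent and the rival takes the largest remaining progeny. The best deletion is agent $4$, which leaves the rival with $3$. Now let agent $5$ hide her edge. She has the largest progeny in the reported graph, so an optimal selection would choose her. However, deleting her still leaves the rival with $4$, whereas deleting agent $3$ now leaves him with $2$. Her silence has only helped someone else.
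\end{example}

\begin{theorem}\label{thm:ic}
The Interdiction Mechanism is incentive compatible, even if the priorities are announced before the agents report.
\end{theorem}
\begin{proof}
Fix $u$ and $\theta_{-i}$, and let $\theta_i'\preceq\theta_i$. Suppose that Step~2 returns a set $D^*\ni i$ when $i$ reports $\theta_i'$. Change her report to $\theta_i$. By Observation~\ref{ob:delete}(a), $\Psi(u,D^*)$ is unchanged and no $\Psi(u,D)$ decreases. Ties are broken by a fixed order, so Step~2 returns $D^*$ again. Thus, whenever $\theta_i'$ gives her the probability $k/m$ rather than $0$, so does $\theta_i$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $n$, every $k$ and every profile, the Interdiction Mechanism satisfies
\[
\E[\sigma(S)]\ge\frac{\OPT}{2\cdot10^5\,\ln^2(24n)}.
\]
\end{theorem}

A set can harm the rival only if it has influence of its own. It is therefore enough to show that, with constant probability, some set of $O(pk)$ agents lowers his value by an $\Omega(1/p)$ fraction. We prepare for this with three lemmas.

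For a function $h$ of $v$, the live edges and $t$, write $\langle h\rangle=\sum_v\E\int_0^\infty h\,dt$. Let $\chi_{j,s}=\ind[j\in R_v,\ t<s]$. We call $y=\sum_j z_j\chi_{j,a_j}$ the \emph{intensity} of the plan $z$ under the priorities $a$. Then $0\le y\le k$ and $V(a,z)=\langle 1-e^{-y}\rangle$. Let $\mathbf e_j$ be the $j$-th unit vector. If several plans are optimal, ``the optimal plan'' is the one of least Euclidean norm.

\begin{lemma}\label{lem:price}
Let $y$ be the intensity of the optimal plan $z$ under $a$. Define
\[
g_j(s)=\langle\chi_{j,s}\,e^{-y}\rangle,\qquad \lambda=\frac1k\langle y\,e^{-y}\rangle .
\]
Then the following hold for every agent $j$.
\begin{enumerate}
\item[(a)] $g_j$ is continuous, convex, strictly increasing and unbounded, and $g_j(0)=0$.
\item[(b)] $g_j(a_j)\le\lambda$.
\item[(c)] If $g_j(s)>\lambda$, then $\Psi(a_{-j},s)>\Psi(a)$.
\item[(d)] $V(b,z')\le\Psi(a)+\sum_l z_l'\,(g_l(b_l)-\lambda)$ for all priorities $b$ and all plans $z'$.
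\end{enumerate}
Here $(a_{-j},s)$ is the vector $a$ with $a_j$ replaced by $s$.
\end{lemma}
\begin{proof}
The value $g_j(s)$ is the integral of $\sum_v\E[\ind[j\in R_v]e^{-y}]$ over $t\in[0,s]$. This integrand is non-decreasing in $t$, because $y$ is non-increasing in $t$. It lies between $e^{-k}$ and $n$, because $j\in R_j$. This gives (a).

Let $s\ge a_j$. Under $(a_{-j},s)$, the plan $(1-\varepsilon)z+\varepsilon k\mathbf e_j$ has intensity at least $y_\varepsilon=(1-\varepsilon)y+\varepsilon k\chi_{j,s}$. The derivative of $\langle1-e^{-y_\varepsilon}\rangle$ at $\varepsilon=0$ is $k(g_j(s)-\lambda)$. For $s=a_j$ it cannot be positive, which gives (b). If $g_j(s)>\lambda$, then $s>a_j$ by (a) and (b), and the positive derivative gives (c).

Let $y'$ be the intensity of $z'$ under $b$. By concavity, $1-e^{-y'}\le1-e^{-y}+(y'-y)e^{-y}$. Hence $V(b,z')\le\Psi(a)+\sum_l z'_lg_l(b_l)-k\lambda$, and (d) follows from $\sum_l z_l'\le k$. \qed
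\end{proof}

Call agent $j$ \emph{essential} under $a$ if $\Psi(a)>\Psi(a_{-j},0)$. For fixed priorities, all agents may be essential. For random priorities, few are.

\begin{lemma}\label{lem:essential}
The expected number of essential agents under $u$ is at most $12pk$.
\end{lemma}
\begin{proof}
Fix $j$ and $u_{-j}$. Apply Lemma~\ref{lem:price} to $a=(u_{-j},0)$, and let $z$, $y$, $g_j$ and $\lambda$ be as defined there. Since $\Psi(a)>0$, we have $\lambda>0$, so there is a unique $\tau>0$ with $g_j(\tau)=\lambda$. Let $z^*$ be the optimal plan under $u$, and put $g=g_j(u_j)$. By parts (b) and (d),
\begin{equation}\label{eq:upper}
\Psi(u)-\Psi(a)\le z^*_j\,(g-\lambda).
\end{equation}
In particular, $j$ is essential only if $u_j>\tau$.

Now suppose that $u_j>e^{1/p}\tau$, and put $r=1/(2p)$. Part (a) gives $g\ge e^{2r}\lambda$. Under $u$, the plan $(1-r/k)z+r\mathbf e_j$ has intensity at least $\tilde y=(1-r/k)y+r\chi_{j,u_j}$. Since $0\le y\le k$, convexity gives $e^{ry/k}-1\le(e^r-1)y/k$. Therefore
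\begin{align*}
e^{-y}-e^{-\tilde y}&=e^{-(1-r/k)y}(1-e^{-r})\chi_{j,u_j}-e^{-y}(e^{ry/k}-1)\\
&\ge(1-e^{-r})\chi_{j,u_j}e^{-y}-(e^r-1)\,ye^{-y}/k .
\end{align*}
Applying $\langle\cdot\rangle$, we get $\Psi(u)-\Psi(a)\ge(1-e^{-r})(g-e^r\lambda)$. The quotient $(g-e^r\lambda)/(g-\lambda)$ increases with $g$ and equals $e^r/(e^r+1)\ge1/2$ at $g=e^{2r}\lambda$. Together with~\eqref{eq:upper} and $p>7$, this yields
\[
z_j^*\ge\frac{1-e^{-r}}2\ge\frac{0.24}{p}.
\]
By~\eqref{eq:tail}, conditionally on $u_{-j}$,
\[
\Pr[j\text{ is essential}]\le\Pr[u_j>\tau]\le e\Pr[u_j>e^{1/p}\tau]\le12p\,\E[z_j^*].
\]
We average over $u_{-j}$, sum over $j$ and use $\sum_j z_j^*\le k$. \qed
\end{proof}

The Fr\'echet distribution is stable under maxima. Let $u'$ and $u''$ be independent vectors, each distributed as $2^{-1/p}u$. Their coordinatewise maximum is distributed as $u$, so in the analysis we may assume that $u_j=\max\{u_j',u_j''\}$ for all $j$.

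\begin{lemma}\label{lem:gap}
Let $\gamma=2^{1/(2p)}$. Then $\Pr[\Psi(u)\ge\gamma\Psi(u')]\ge1/6$.
\end{lemma}
\begin{proof}
Let $\mu$ be a median of $\Psi(u')$ and let $\alpha=\Pr[\Psi(u')>\gamma\mu]$. Since $\Psi(u)\ge\Psi(u'')$, the event in the lemma holds if $\Psi(u')\le\mu$ and $\Psi(u'')>\gamma\mu$. By independence, this has probability at least $\alpha/2$. The event also holds if $\Psi(u)\ge\gamma^2\mu$ and $\Psi(u')\le\gamma\mu$. Since $\Psi(u)$ is distributed as $\gamma^2\Psi(u')$, this has probability at least $1/2-\alpha$. Finally, $\max\{\alpha/2,\,1/2-\alpha\}\ge1/6$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We proceed in three steps.

\smallskip\noindent
\textbf{A small set that harms the rival.} Apply Lemma~\ref{lem:price} to $a=u'$ and define
\[
D_0=\{j\in N\mid g_j(u_j'')>\lambda\}.
\]
For $j\notin D_0$, we have $g_j(u_j)=\max\{g_j(u'_j),g_j(u''_j)\}\le\lambda$. By part (d), every plan that vanishes on $D_0$ earns at most $\Psi(u')$ under $u$, even if no agent is deleted. Since $R_v^{D_0}\subseteq R_v\setminus D_0$,
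\begin{equation}\label{eq:harm}
\Psi(u,D_0)\le\Psi(u').
\end{equation}
If $j\in D_0$, part (c) gives $\Psi(u'_{-j},u''_j)>\Psi(u')\ge\Psi(u'_{-j},0)$, so $j$ is essential under $(u'_{-j},u''_j)$. This vector is distributed as $2^{-1/p}u$, and scaling does not change who is essential. Lemma~\ref{lem:essential} thus gives $\E|D_0|\le12pk$. By Markov's inequality, $\Pr[|D_0|>m]\le1/24$; if $m=n$, this probability is zero.

\smallskip\noindent
\textbf{Harm implies influence.} Fix the optimal plan under $u$ and delete a set $D$. By Observation~\ref{ob:delete}(b), the rival's earnings from $v$ change only if $R_v\cap D\ne\emptyset$, and then they fall by at most $\max_j u_j$. Hence
\begin{equation}\label{eq:lip}
\Psi(u)-\Psi(u,D)\le\sigma(D)\max_j u_j .
\end{equation}
Also, using the indicator vector of an optimal set as a plan,
\begin{equation}\label{eq:base}
\Psi(u)\ge(1-1/e)\,\OPT\,\min_j u_j .
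\end{equation}

\smallskip\noindent
\textbf{Combining the bounds.} Since $e^{p/2}=24n$, we have $\Pr[\max_j u_j>\sqrt e]\le1/24$ and $\Pr[\min_j u_j<1/\sqrt e]\le ne^{-24n}$. By Lemma~\ref{lem:gap}, with probability at least $1/6-2/24-ne^{-24n}>1/13$, all of the following hold:
\[
\Psi(u)\ge\gamma\Psi(u'),\qquad |D_0|\le m,\qquad \max_j u_j\le e\min_j u_j .
\]
In this event $D_0$ is contained in a set of size $m$, so~\eqref{eq:harm} gives $\Psi(u,D^*)\le\Psi(u)/\gamma$. By~\eqref{eq:lip}, \eqref{eq:base} and $1-1/\gamma\ge0.335/p$,
\[
\sigma(D^*)\ge\Big(1-\frac1\gamma\Big)\frac{1-1/e}{e}\,\OPT\ge\frac{\OPT}{13p}.
\]
If $R_v$ meets $D^*$, it meets the subset chosen in Step~3 with probability at least $k/m\ge1/(289p)$. Therefore
\[
\E[\sigma(S)]\ge\frac{\OPT}{13\cdot13p\cdot289p}\ge\frac{\OPT}{5\cdot10^4\,p^2},
\]
which is the stated bound. \qed
\end{proof}

For $k=1$, the rival can simply pick one agent, and this saves a logarithmic factor. Let $\sigma^i(j)=\sum_v\Pr[j\in R_v^{\{i\}}]$ be the influence of $j$ after $i$ is deleted.

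\begin{theorem}\label{thm:one}
Let $k=1$ and $p=\ln n$. Draw $u_1,\dots,u_n$ independently from $\mathcal F_p$, and select the agent $i$ who minimizes $\max_{j\ne i}u_j\sigma^i(j)$, breaking ties by index. This mechanism is incentive compatible and has approximation ratio $1/(e(1+\ln n))$ on all profiles.
\end{theorem}
\begin{proof}
Incentive compatibility follows as in Theorem~\ref{thm:ic}. Let $i^*$ be the selected agent, let $j^*$ maximize $u_j\sigma(j)$, and put $\tau_j=\max_{l\ne j}u_l\sigma(l)/\sigma(j)$. If $i^*\ne j^*$, then Observation~\ref{ob:delete}(b) and the choice of $i^*$ give
\[
u_{j^*}\big(\sigma(j^*)-\sigma(i^*)\big)\le u_{j^*}\sigma^{i^*}(j^*)\le\max_{l\ne j^*}u_l\sigma^{j^*}(l)\le\tau_{j^*}\sigma(j^*).
\]
So $\sigma(i^*)\ge\sigma(j^*)(1-\tau_{j^*}/u_{j^*})$, and this also holds if $i^*=j^*$. Almost surely, $j^*=j$ exactly when $u_j>\tau_j$. Since $\tau_j$ is independent of $u_j$, inequality~\eqref{eq:tail} gives
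\[
\E\big[\max\{0,1-\tau_j/u_j\}\big]=\int_0^1\Pr[u_j>\tau_j/s]\,ds\ge\frac{\Pr[j^*=j]}{p+1}.
\]
The variables $(u_j\sigma(j))^{-p}$ are independent exponentials with rates $\sigma(j)^p$, so $\Pr[j^*=j]=\sigma(j)^p/\sum_l\sigma(l)^p$. By the power mean inequality,
\[
(p+1)\,\E[\sigma(i^*)]\ge\frac{\sum_j\sigma(j)^{p+1}}{\sum_j\sigma(j)^p}\ge\Big(\frac1n\sum_j\sigma(j)^p\Big)^{1/p}\ge\frac{\OPT}{e}.
\]
This proves the ratio. \qed
\end{proof}

\section{Handicap Mechanism}\label{sec:handicap}
In this section, we obtain a ratio that does not depend on $n$, for the following class of profiles.

\begin{definition}
For $0\le\eta\le1$, a type $\theta_i$ is \textbf{$\eta$-inattentive} if $\Pr[T_i=\emptyset]\ge\eta$. A profile is $\eta$-inattentive if all its types are.
\end{definition}

In the linear threshold model, this means that $\sum_j w_{ij}\le1-\eta$. In the independent cascade model, it holds with $\eta=4^{-c}$ if all $p_{ij}\le1/2$ and $\sum_j p_{ij}\le c$. It places no limit on cycles, path lengths or numbers of followers. We assume that $\eta>0$ is known and that the mechanism accepts only $\eta$-inattentive reports. Hiding or weakening edges preserves this property.

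Each agent $j$ receives a random \emph{handicap} $h_j$. The \emph{score} of a set $S$ of $k$ agents is $\ln\sigma(S)-\sum_{j\in S}h_j$. The handicaps will have a continuous distribution, so we ignore ties between scores.

\begin{framed}
\noindent\textbf{Handicap Mechanism}

\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Set $\Delta=\ln(1+1/k)$ and $h_j=\Delta\sqrt{U_j}$, where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$.
\item Let $I$ be the set of all agents $i$ who belong to the set with the highest score under the profile $(\theta_{-i},\emptyset)$.
\item Set $x_i=\frac{\eta}{44}\Pr[i\in I]$, where the probability is over the handicaps. Select a set with these marginals by dependent rounding.
\end{enumerate}
\end{framed}

Step~3 uses the following fact~\cite{GKPS06}. For every $x\in[0,1]^n$, there is a random set $S$ such that $\Pr[i\in S]=x_i$ for all $i$, $|S|\le\lceil\sum_i x_i\rceil$ always, and $\Pr[S\cap R=\emptyset]\le\prod_{i\in R}(1-x_i)$ for all $R\subseteq N$.

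For $k=1$, zero handicaps and a deterministic DAG, the set $I$ is the influential set of~\cite{ZZZ21}, up to tie-breaking. The next example shows why we need the handicaps.

\begin{example}
Consider a directed cycle in which each edge is live with probability $1/2$, and let $k=1$. An agent who removes her edge becomes the end of a path and has strictly more influence than anyone else. Without handicaps, $I$ would contain all $n$ agents. However, her lead over the agent $d$ steps ahead of her is only about $2^{1-d}$. With handicaps, such a lead rarely decides the outcome unless $d$ is small.
\end{example}

\begin{theorem}\label{thm:eta}
Let $\eta>0$. On $\eta$-inattentive profiles, for every $n$ and $k$, the Handicap Mechanism selects at most $k$ agents, is impartial and has approximation ratio $\eta/121$.
\end{theorem}

The main step is an inequality for cascades. For a set $S$ and an agent $i\notin S$, define
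\[
\delta_i(S)=\sigma(S)-\sigma_{-i}(S),\qquad \mu_i(S)=\sigma(S\cup\{i\})-\sigma_{-i}(S).
\]
The first quantity is the loss that $i$ causes to $S$ by hiding all her edges. The second is her marginal value after she has done so, and it is at least $1$.

\begin{lemma}\label{lem:square}
For every $\eta$-inattentive profile with $\eta>0$ and every $S\subseteq N$,
\[
\sum_{i\notin S}\frac{\delta_i(S)^2}{\mu_i(S)}\le\frac2\eta\,\sigma(S).
\]
\end{lemma}
\begin{proof}
Fix $v$. Let $A$ be the event that $R_v$ meets $S$, and let $A_i$ be the event that it does so after $T_i$ is replaced by $\emptyset$. The two events agree when $i\notin R_v$. The contributions of $v$ to $\delta_i(S)$ and $\mu_i(S)$ are
\[
\delta_{vi}=\Pr[A]-\Pr[A_i],\qquad\mu_{vi}=\Pr[i\in R_v\text{ and not }A_i].
\]
We use the convention $0/0=0$. By the Cauchy--Schwarz inequality, $\delta_i(S)^2/\mu_i(S)\le\sum_v\delta_{vi}^2/\mu_{vi}$. So it suffices to prove that $\sum_{i\notin S}\delta_{vi}^2/\mu_{vi}\le(2/\eta)\Pr[A]$.

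Explore the live edges from $v$. In each step, reveal $T_j$ for the agent $j$ of smallest index who has been reached but not yet revealed. Stop when no such agent remains. The revealed agents are exactly those in $R_v$. Let $Q_t$ be the conditional probability that $A$ fails, given the first $t$ steps. This is a martingale that starts at $1-\Pr[A]$ and ends in $\{0,1\}$.

Let $J_{t,i}$ indicate that step $t+1$ reveals $T_i$; it is determined by the first $t$ steps. When $J_{t,i}=1$, let $\bar Q_t$ be the conditional probability that $A_i$ fails, given these steps. Then
\[
\delta_{vi}=\E\sum_t J_{t,i}(\bar Q_t-Q_t),\qquad\mu_{vi}=\E\sum_t J_{t,i}\,\bar Q_t .
\]
Another application of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{i\notin S}\frac{\delta_{vi}^2}{\mu_{vi}}\le\E\sum_t\frac{(\bar Q_t-Q_t)^2}{\bar Q_t},
\end{equation}
where the sum on the right runs over the steps that take place.

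The unrevealed sets remain independent with their original distributions. Hence $Q_{t+1}\le\bar Q_t$, with equality if the set revealed in step $t+1$ is empty. This has conditional probability at least $\eta$, so the conditional variance of $Q_{t+1}$ is at least $\eta(\bar Q_t-Q_t)^2$. Let $\varphi(q)=q\ln q$, with $\varphi(0)=0$. If $\bar Q_t>0$, the function $\varphi(q)-q^2/(2\bar Q_t)$ is convex on $[0,\bar Q_t]$, and Jensen's inequality gives
\[
\E[\varphi(Q_{t+1})\mid\text{first $t$ steps}]-\varphi(Q_t)\ge\frac\eta2\cdot\frac{(\bar Q_t-Q_t)^2}{\bar Q_t}.
\]
If $\bar Q_t=0$, both sides vanish. We sum over the steps and use $\varphi(0)=\varphi(1)=0$. The right side of~\eqref{eq:cs} is then at most $-(2/\eta)Q_0\ln Q_0\le(2/\eta)(1-Q_0)=(2/\eta)\Pr[A]$. \qed
\end{proof}

\begin{lemma}\label{lem:size}
Let $S^*$ be the set with the highest score under an $\eta$-inattentive profile $\theta$, where $\eta>0$. Then $S^*\subseteq I$ and $\E|I|\le44k/\eta$.
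\end{lemma}
\begin{proof}
Let $H(t)=\min\{1,\max\{0,t/\Delta\}\}$, so that $\Pr[h_i<t]=H(t)^2$. For $i\notin S$, put $\beta_i(S)=H\big(\ln(\sigma(S)/\sigma_{-i}(S))\big)$.

Fix $i$ and all handicaps except $h_i$. Let $s_1-h_i$ be the highest score of a set containing $i$. By Observation~\ref{ob:sigma}, $s_1$ is the same under $\theta$ and $(\theta_{-i},\emptyset)$. Let $S_i$ be the best set not containing $i$ under $\theta$, and let $s_0$ be its score. Let $s_0'$ be the highest score of a set not containing $i$ under $(\theta_{-i},\emptyset)$. Then
\[
s_0-\ln\frac{\sigma(S_i)}{\sigma_{-i}(S_i)}\le s_0'\le s_0 .
\]
We have $i\in S^*$ exactly when $h_i<s_1-s_0$, and $i\in I$ exactly when $h_i<s_1-s_0'$. This proves $S^*\subseteq I$. With $q=H(s_1-s_0)$ and $\beta=\beta_i(S_i)$, it also gives $\Pr[i\in S^*]=q^2$ and
\[
\Pr[i\in I]\le\min\{1,(q+\beta)^2\}\le4q^2+2(1-q^2)\beta^2 .
\]
The last inequality is immediate for $q\ge1/2$. For $q<1/2$, it follows from $(q+\beta)^2\le4q^2+\frac43\beta^2$. The event $i\notin S^*$ has probability $1-q^2$, and in this event $S^*=S_i$. Averaging over the other handicaps and summing over $i$, we obtain
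\begin{equation}\label{eq:count}
\E|I|\le4k+2\,\E\sum_{i\notin S^*}\beta_i(S^*)^2 .
\end{equation}

Now fix all handicaps, put $F=\sigma(S^*)$, and let $i\notin S^*$. Consider the losses caused by removing single members $j\in S^*$ from $S^*\cup\{i\}$. They sum to at most $F$, since $v$ is lost with $j$ only if $R_v\cap S^*=\{j\}$. So some $j\in S^*$ satisfies $\sigma((S^*\setminus\{j\})\cup\{i\})\ge\sigma(S^*\cup\{i\})-F/k$. Since $S^*$ has the highest score, the left side is at most $e^\Delta F=F+F/k$. Hence
\[
\mu_i(S^*)=\delta_i(S^*)+\sigma(S^*\cup\{i\})-F\le\delta_i(S^*)+2F/k .
\]
Put $d_i=k\,\delta_i(S^*)/F$. Lemma~\ref{lem:square} now gives $\sum_{i\notin S^*}d_i^2/(d_i+2)\le2k/\eta$.

We have $\beta_i(S^*)=H(-\ln(1-d_i/k))$. The function $-\ln(1-t)$ is convex, vanishes at $t=0$ and equals $\Delta$ at $t=1/(k+1)$. Thus $\beta_i(S^*)\le\min\{1,(k+1)d_i/k\}\le\min\{1,2d_i\}$. Considering $d_i\le1/2$ and $d_i\ge1/2$ separately, we get $\beta_i(S^*)^2\le10d_i^2/(d_i+2)$. So the sum in~\eqref{eq:count} is at most $20k/\eta$, and $\E|I|\le4k+40k/\eta\le44k/\eta$. \qed
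\end{proof}

\begin{proof}[of Theorem~\ref{thm:eta}]
The probability $x_i$ is computed from $\theta_{-i}$ alone, so the mechanism is impartial. By Lemma~\ref{lem:size}, $\sum_i x_i\le k$, so it selects at most $k$ agents.

Put $c=\eta/44$. Since $S^*\subseteq I$, every $R\subseteq N$ satisfies $\sum_{i\in R}x_i\ge c\Pr[S^*\cap R\ne\emptyset]$. By the rounding guarantee and concavity,
\[
\Pr[S\cap R\ne\emptyset]\ge1-\exp\Big(-\sum_{i\in R}x_i\Big)\ge(1-e^{-c})\Pr[S^*\cap R\ne\emptyset].
\]
We apply this to each realization of each $R_v$ and get $\E[\sigma(S)]\ge(1-e^{-c})\E[\sigma(S^*)]$. The total handicap of a set lies in $[0,k\Delta]\subseteq[0,1]$, so $\sigma(S^*)\ge\OPT/e$. Finally, $(1-e^{-c})/e\ge87c/(88e)\ge\eta/121$. \qed
\end{proof}

\section{Upper Bound and Related Discussions}
For in-degrees, the cost of incentive compatibility vanishes as $k$ grows~\cite{AFPT11}. We show that this is not so for influence maximization, and then list what remains open.

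\subsection{Upper Bound}
\begin{theorem}\label{thm:ub}
Let $0\le\eta<1$ and $k\ge3$. Suppose that an incentive compatible mechanism has approximation ratio $r$ on all $\eta$-inattentive profiles whose edges form a forest, for all $n$. Then
\[
r\le\frac{3-\eta}{4-2\eta-3/\sqrt k}.
\]
In particular, $r\le3/4+O(1/\sqrt k)$ for $\eta=0$.
\end{theorem}
\begin{proof}
Take a hub and $2k$ centers, each followed by $L$ leaves of her own. Independently with probability $1/2$, each center is \emph{attached}, which means that she has an edge to the hub. Otherwise she is \emph{detached} and has no out-edge. Every edge is live with probability $1-\eta$. Let $w=1+(1-\eta)L$ be the influence of a center, and let $B$ be the number of detached centers.

If a set $S$ of at most $k$ agents contains $k_0$ detached and $k_1$ attached centers, then
\[
\sigma(S)\le w\big((1-\eta)(2k-B)+k_0+\eta k_1\big)+k+1 .
\]
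An attached center can report that she is detached, and her two types are equally likely given the other types. Incentive compatibility therefore gives $\E[k_0]\le\E[k_1]$ for the selected set. Since $k_0+k_1\le k$, we have $\E[k_0+\eta k_1]\le(1+\eta)k/2$, and so
\[
\E[\sigma(S)]\le wk(3-\eta)/2+k+1 .
\]
On the other hand, we can select the hub and $\min\{B,k-1\}$ detached centers. The variable $B$ is symmetric about $k$ and has variance $k/2$, so $\E[\min\{B,k-1\}]\ge k-1-\sqrt k/2\ge k-\frac32\sqrt k$. Hence
\[
\E[\OPT]\ge w\big((2-\eta)k-\tfrac32\sqrt k\big).
\]
We have $\E[\sigma(S)]\ge r\,\E[\OPT]$, and letting $L\to\infty$ gives the bound. \qed
\end{proof}

\subsection{Open Questions}
\subsubsection{A constant ratio on all profiles.}
Without inattention, our results place the best ratio between $\Omega(1/\log^2 n)$ and a constant. We do not know whether a constant is attainable. The two logarithmic factors in Theorem~\ref{thm:main} have different sources. One arises because $n$ priorities within a constant range are separated only by relative gaps of order $1/\log n$. The other arises because a fractional rival may spread his budget over about $k\log n$ agents. Theorem~\ref{thm:one} removes the second factor for $k=1$.

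\subsubsection{Computation.}
The Interdiction Mechanism minimizes over all sets of $m$ agents, and its incentive argument needs the exact minimizer. The Handicap Mechanism remains impartial under any way of computing $x_i$ from $\theta_{-i}$, but our bounds on its size and influence use exact optima. It is open whether either guarantee can be obtained in polynomial time.

\section{Conclusion}
We have studied influence maximization when the agents report the network and compete to be selected. If agents can only hide or weaken their edges, selecting by the harm of deletion is incentive compatible. Against a suitable rival, it achieves a ratio of $\Omega(1/\log^2 n)$ for every $k$, every directed graph and every triggering model. If every agent is inattentive with probability at least a known $\eta>0$, a perturbed influential set gives the ratio $\eta/121$. A constant loss is necessary even for large $k$. Closing the gap on general profiles and finding efficient implementations are the natural next steps.

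\begin{thebibliography}{99}

\bibitem{AFPT11}
Alon, N., Fischer, F., Procaccia, A.D., Tennenholtz, M.: Sum of us: Strategyproof selection from the selectors. In: TARK, pp. 101--110 (2011)

\bibitem{BDT18}
Babichenko, Y., Dean, O., Tennenholtz, M.: Incentive-compatible diffusion. In: WWW, pp. 1379--1388 (2018)

\bibitem{BDT20}
Babichenko, Y., Dean, O., Tennenholtz, M.: Incentive-compatible selection mechanisms for forests. In: EC (2020)

\bibitem{CKM24}
Cembrano, J., Klimm, M., Merino, A.: Impartial selection under combinatorial constraints. arXiv:2409.20477 (2024)

\bibitem{Clarkson95}
Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM \textbf{42}(2) (1995)

\bibitem{DRY11}
Dughmi, S., Roughgarden, T., Yan, Q.: From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In: STOC (2011)

\bibitem{EFGMM23}
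Eden, A., Feldman, M., Goldner, K., Mauras, S., Mohan, D.: Constant approximation for private interdependent valuations. In: FOCS (2023)

\bibitem{FK15}
Fischer, F., Klimm, M.: Optimal impartial selection. SIAM Journal on Computing \textbf{44}(5) (2015)

\bibitem{GKPS06}
Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. Journal of the ACM \textbf{53}(3) (2006)

\bibitem{GW01}
G\"artner, B., Welzl, E.: A simple sampling lemma: Analysis and applications in geometric optimization. Discrete \& Computational Geometry \textbf{25}(4) (2001)

\bibitem{KKT03}
Kempe, D., Kleinberg, J., Tardos, \'E.: Maximizing the spread of influence through a social network. In: KDD (2003)

\bibitem{LT26}
Liu, P., Tao, B.: Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585 (2026)

\bibitem{MN11}
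Mohite, M., Narahari, Y.: Incentive compatible influence maximization in social networks and application to viral marketing. arXiv:1102.0918 (2011)

\bibitem{OS07}
O'Donnell, R., Servedio, R.A.: Learning monotone decision trees in polynomial time. SIAM Journal on Computing \textbf{37}(3) (2007)

\bibitem{SS10}
Schramm, O., Steif, J.E.: Quantitative noise sensitivity and exceptional times for percolation. Annals of Mathematics \textbf{171}(2) (2010)

\bibitem{Wood93}
Wood, R.K.: Deterministic network interdiction. Mathematical and Computer Modelling \textbf{17}(2) (1993)

\bibitem{Woodall97}
Woodall, D.R.: Monotonicity of single-seat preferential election rules. Discrete Applied Mathematics \textbf{77}(1) (1997)

\bibitem{ZZZ21}
Zhang, X., Zhang, Y., Zhao, D.: Incentive compatible mechanism for influential agent selection. In: SAGT (2021). arXiv:2107.10612

\bibitem{ZZZ23}
Zhao, Y., Zhang, Y., Zhao, D.: Incentive-compatible selection for one or two influentials. In: IJCAI, pp. 2931--2938 (2023)

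\end{thebibliography}
\end{document}
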